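# Private Online Learning at the Non-Private Minimax Regret against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Ye (2025) showed that every concept class $\mathcal H$ of finite Littlestone dimension $d$ is privately online learnable in the agnostic setting, with regret $\tilde O_d(\sqrt T/\varepsilon)$ against an adaptive adversary. We ask whether privacy has to increase the leading term of the regret at all, and show that it does not. We give an $(\varepsilon,\delta)$-differentially private learner whose expected regret against any adaptive adversary is $R_T(\mathcal H)+O_d(T^{1/2-c/d})$. Here $R_T(\mathcal H)=\Theta(\sqrt{dT})$ is the exact non-private minimax regret of the class and $c>0$ is an absolute constant. The guarantee holds for all $\varepsilon\ge T^{-c/d}$, and we prove that this range is optimal up to the value of $c$.

## 1 Introduction

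Many learning systems are trained continually on personal data and publish a new model after every update. Differential privacy (DP) (Dwork et al., 2006) protects the people in such a stream by making the whole sequence of models nearly insensitive to any one example. A basic goal of the theory is to determine how much accuracy this protection costs.

Qualitatively, it costs nothing. Finite Littlestone dimension characterizes both online learning and private PAC learning (Alon et al., 2022). Golowich and Livni (2021) proved that it also suffices for private online learning in the realizable setting. Li, Wang and Ye (2025), henceforth LWY, extended this to the agnostic setting. They privately construct $T^{O(d)}$ experts from the unlabeled stream and run a private algorithm for online prediction from experts (OPE) over them.

Against an oblivious adversary, the leading term of their regret is $O(\sqrt{dT\log T})$. They describe privacy as free in this case, although the optimal non-private regret is the smaller $\Theta(\sqrt{dT})$ (Ben-David et al., 2009; Alon et al., 2021).

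Against an adaptive adversary, their leading term is $\tilde O(d\sqrt T/\varepsilon)$, and there is reason to expect the factor $1/\varepsilon$ to be necessary. With $2T$ or more experts and $\delta\le T^{-3}$, every private OPE algorithm suffers regret $\Omega(\min\{T,\sqrt T/(\varepsilon\log T)\})$ against an adaptive adversary (Li and Ye, 2026). No better OPE algorithm can therefore remove the factor. This leads to our question: *for a given Littlestone class, by what factor does privacy increase the optimal regret against an adaptive adversary?*

### 1.1 Our Contributions

Our main result is that the factor tends to one. Let $R_T(\mathcal H)$ be the minimax expected regret for $\mathcal H$ without privacy.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ have Littlestone dimension $d\ge1$, and suppose $\varepsilon\ge T^{-c/d}$ and $\delta\ge\exp(-T^{c/d})$. Then some $(\varepsilon,\delta)$-differentially private online learner for $\mathcal H$ has expected regret at most*
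$$R_T(\mathcal H)+O_d\big(T^{1/2-c/d}\big)$$
*against any adaptive adversary.*

The regret is thus $(1+o(1))R_T(\mathcal H)$ for every individual class, even when $\varepsilon$ is polynomially small. To our knowledge, the literature contains no private bound with leading term $O(\sqrt{dT})$, even for an oblivious adversary.

We next show that the admissible range of $\varepsilon$ must shrink with $d$ in this way.

**Theorem 1.2.** *For every $k\ge1$ there is a class of Littlestone dimension at most $2k+1$ with the following property. If $\max\{\delta,1/T\}\le\varepsilon\le1$, then every $(\varepsilon,\delta)$-differentially private online learner has expected regret*
$$\Omega_k\Big(\sqrt T\cdot\big(\varepsilon^{k+1}T\big)^{-1/(2k)}\Big)$$
*against some adaptive adversary.*

This is $\omega(R_T(\mathcal H))$ once $\varepsilon=o(T^{-1/(k+1)})$. In the worst case over classes of dimension $d$, privacy therefore stops being free at $\varepsilon=T^{-\Theta(1/d)}$.

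The theorem also separates the two kinds of adversary on a fixed class. Take $k\ge4$, $\delta=T^{-\log T}$, and $\varepsilon=T^{-\kappa}$ with $1/(k+1)<\kappa<1/4$. The oblivious regret is $O_k(\sqrt{T\log T})$ by LWY, whereas the adaptive regret is $T^{1/2+\Omega(1)}$.

### 1.2 Related Work

In the realizable setting, Lyu (2025) obtained a mistake bound polynomial in $d$ against oblivious adversaries. Sanyal (2026) proved lower bounds for a wide range of $\delta$ and separated private learning from private prediction. For the agnostic setting, the bounds of LWY are the best we know of, and we use their experts as a black box.

For OPE with $N$ experts, Jain and Thakurta (2014) obtained regret $\tilde O(\sqrt T/\varepsilon)$ against adaptive adversaries. Against oblivious adversaries, the dependence on $\varepsilon$ can be moved to a lower-order term (Agarwal and Singh, 2017; Asi et al., 2023, 2024), and Asi et al. (2026) recently achieved $\tilde O(\sqrt T+1/\varepsilon)$. Applied to LWY's experts, all of these algorithms lose at least a factor $\sqrt{\log T}$ in their guarantees. Asi et al. (2023) showed that adaptive adversaries are harder when $N$ grows with $T$, and Li and Ye (2026) extended this to the lower bound quoted above.

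Our second black box is the relative-error sanitizer of Ghazi et al. (2025). Other borrowed ideas are credited where they are used.

## 2 Preliminaries

This section fixes the model and states the results we import. We assume $0<\varepsilon\le1$ and $0<\delta<1/2$, and we ignore measurability questions. The notation $\tilde O_d$ hides a factor depending only on $d$ and a fixed power of $\log(T/(\varepsilon\delta\beta))$, where $\beta$ is a failure probability.

### 2.1 Online Learning

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. In round $t\in[T]$, the learner publishes $h_t:\mathcal X\to\{\pm1\}$ and the adversary simultaneously chooses $(x_t,y_t)$. An *adaptive* adversary may base this choice on $h_1,\dots,h_{t-1}$, while an *oblivious* one may not. The regret is the learner's number of mistakes minus that of the best concept, which equals
$$\frac12\Big(\max_{h\in\mathcal H}\sum_{t}y_th(x_t)-\sum_t y_th_t(x_t)\Big).$$
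The Littlestone dimension is the optimal mistake bound of a deterministic learner on sequences labeled by a member of $\mathcal H$.

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. A *tree* is a sequence whose $t$-th entry is a function of $\sigma_1,\dots,\sigma_{t-1}$. Define
$$\mathrm{Rad}_T(\mathcal H)=\sup_{\text{trees }(x_t)}\mathbb E\max_{h\in\mathcal H}\sum_t\sigma_th(x_t).$$
An oblivious adversary can follow a tree with random labels, so $R_T(\mathcal H)\ge\frac12\mathrm{Rad}_T(\mathcal H)$. This is $\Omega(\sqrt T)$ whenever $d\ge1$.

**Lemma 2.1** (Ben-David et al., 2009). *If $\mathcal H$ has Littlestone dimension $d$, there is a set $\mathcal U$ of at most $(T+1)^d$ rules $u=(u_t:\mathcal X^t\to\{\pm1\})_{t\le T}$ with the following property. For all $x_1,\dots,x_T$ and $h\in\mathcal H$, some $u\in\mathcal U$ satisfies $u_t(x_1,\dots,x_t)=h(x_t)$ for every $t$.*

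### 2.2 Differential Privacy

Like LWY, we use the adaptive-input definition of Jain et al. (2023). An adversary interacts with the algorithm and, in one round of its choice, submits two examples. The algorithm receives the one selected by a hidden bit $b$. Let $\Pi(b)$ be the adversary's view.

**Definition 2.2.** The algorithm is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\Pi(0)\in O]\le e^\varepsilon\Pr[\Pi(1)\in O]+\delta$ for every adversary and every event $O$.

Privacy parameters add under adaptive composition. This remains true when the interactions are interleaved (Lyu, 2022; Vadhan and Zhang, 2023; Henzinger et al., 2025).

### 2.3 Experts and Sanitization

**Theorem 2.3** (LWY, Theorem E.10 and Lemma E.9). *There is an absolute constant $C_0\ge1$ such that the following holds for every class of Littlestone dimension $d$ and every horizon $n\le T$ that is large enough in terms of $d$. Some $(\varepsilon,\delta)$-differentially private algorithm receives adaptively chosen points $x_1,\dots,x_n$ and maintains experts indexed by a fixed set of size at most $n^{C_0d}$. Before receiving $x_t$, it publishes a hypothesis $f_t$ for every expert $f$, and each hypothesis is a majority vote of $O_d(1)$ concepts. With probability $1-\beta$, for every $h\in\mathcal H$ some expert satisfies*
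$$\sum_{t\le n}\mathbb I[f_t(x_t)\ne h(x_t)]=\tilde O_d(n^{1/3}/\varepsilon^{2/3}).$$

**Theorem 2.4** (Ghazi et al., 2025). *Let $\mathcal Q$ be a finite family of counting queries on a finite domain $\mathcal Z$, and let $0<\zeta<1/2$. Some $(\varepsilon,\delta)$-differentially private algorithm takes $n$ records and, with probability $1-\beta$, returns for every query with true count $m$ an estimate*
$$(1-\zeta)m-\alpha\le\hat m\le(1+\zeta)m+\alpha.$$
*Up to factors polylogarithmic in this expression,*
$$\alpha=\frac1{\zeta\varepsilon}\Big(\log n\log\frac1\delta\Big)^{3/2}\sqrt{\log|\mathcal Z|}\,\log\frac{|\mathcal Q|}\beta .$$

## 3 Learning at the Minimax Regret

We begin with the source of the factor $1/\varepsilon$ in the earlier bound. To withstand an adaptive adversary, exponential weights draws a fresh expert in every round. With learning rate $\eta$, each draw has privacy loss $O(\eta)$. An example influences all later draws, so composition forces $\eta\lesssim\varepsilon/\sqrt T$.

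There are two obstacles to doing better.

- One could limit an example's influence by sanitizing it. However, the sanitizer of LWY has error $\tilde O_d(\sqrt{T/\varepsilon})$ on $T$ examples, which already exceeds $R_T(\mathcal H)$.
- Exponential weights is not minimax optimal. The optimal strategy comes from a nonsmooth value function on an infinite-dimensional space, and it need not be stable.

We overcome them with three ideas.

**Late sanitization.** We split time into blocks of length $B$, as in Section 4.1 of LWY. Our learner, however, uses the *exact* data of the current block and replaces them by sanitized statistics only when the block ends. It therefore reacts without delay, while each example has substantial influence on only $B$ draws. We can take $B\approx(\varepsilon/\eta)^2$, so there are few blocks.

**Anchors.** We run Theorem 2.3 twice. The run on the whole stream gives a set $\mathcal F$ of $N$ accurate experts. A run on a small random subsample gives a set $\mathcal A$ of $K\le T^{1/20}$ coarse experts, which we call *anchors*. A pair $(a,f)$ receives the score
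$$g_t(a,f)=y_tf_t(x_t)-8\eta\,\mathbb I[f_t(x_t)\ne a_t(x_t)],$$
whose second term is a second-order correction in the spirit of Cesa-Bianchi et al. (2007).

The anchors are few, so Laplace noise suffices for their totals. Every relevant expert disagrees with some anchor on a polynomially small fraction of the rounds. Theorem 2.4 then estimates the remainder of its score with error $o(\sqrt T)$.

**A smoothed minimax potential.** Given the anchor, we choose the expert by exponential weights. We choose the anchor using the value function of a game, following the approach of Rakhlin et al. (2012).

A *state* is a bounded function $W:\mathcal A\times\mathcal H\to\mathbb R$. Vectors in $\mathbb R^{\mathcal A}$ are viewed as states that ignore $h$. For $x\in\mathcal X$ and $v\in[-1,1]^{\mathcal A}$, let $\rho_{x,v}(a,h)=|v(a)-h(x)|/2$. Define
$$\Phi_T(W)=\sup_{a,h}W(a,h),\qquad \Phi_{t-1}(W)=\sup_{x,v}\ \mathbb E_\sigma\,\Phi_t(W+\sigma v-\eta\rho_{x,v}).\tag{1}$$
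The predictions $v$ in this game are arbitrary, but they are charged for their distance from $\mathcal H$. The charge keeps the value close to $\mathrm{Rad}_T(\mathcal H)$.

We smooth $\Phi_t$ in the $K$ anchor directions by
$$\Phi_t^\circ(W)=\inf_{z\in\mathbb R^{\mathcal A}}\Big\{\Phi_t(W-z)+\lambda\ln\sum_ae^{z_a/\lambda}\Big\},\qquad \Psi_t(W)=\mathbb E\,\Phi_t^\circ(W+\lambda Z),\tag{2}$$
where $\lambda=1/\eta$ and $Z\in\mathbb R^{\mathcal A}$ has independent standard logistic coordinates. Let $p_t(W)$ be the gradient of $z\mapsto\Psi_t(W+z)$ at $z=0$. It is a distribution over $\mathcal A$ (Lemma A.2).

Both smoothing operations are familiar in online learning (Abernethy et al., 2014), and we use both. The first bounds the average privacy loss of a draw independently of $K$, and the second bounds its worst-case loss.

The parameters are
$$n=\lfloor T^{1/(20C_0d)}\rfloor,\qquad \lambda=\frac1\eta=\frac{\sqrt T}{n^{1/6}},\qquad \zeta=\sqrt{n/T},\qquad \theta=T^{-2/3},$$
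$$\varepsilon_0=\frac\varepsilon5,\qquad \delta_0=\frac\delta5,\qquad s=1+\frac{1+\ln(1/\delta_0)}{\varepsilon_0},\qquad B=\Big\lfloor\frac{\lambda^2}{600s^2}\Big\rfloor .$$

Algorithm 1 sanitizes one block. It deliberately underestimates every score, so that sanitizing cannot increase the potential.

> **Algorithm 1: Sanitize** (input: a block $I$ of rounds)
>
> 1. For each $a\in\mathcal A$, let $\hat S(a)=\sum_{t\in I}y_ta_t(x_t)+\mathrm{Lap}(4K/\varepsilon_0)-\alpha'$, where $\alpha'=(4K/\varepsilon_0)\ln(2KT^2)$.
> 2. Run Theorem 2.4 with parameters $(\varepsilon_0/2,\delta_0)$, $\beta=1/(2T^2)$ and $\zeta$ on the counts
> $$m^+(a,f)=|\{t\in I:f_t(x_t)=y_t\ne a_t(x_t)\}|,$$
> $$m^-(a,f)=|\{t\in I:a_t(x_t)=y_t\ne f_t(x_t)\}|.$$
> Let $\hat m^\pm$ be the estimates and $\alpha$ the additive error bound.
> 3. Output
> $$\tilde g(a,f)=\hat S(a)+(2-8\eta)\frac{\hat m^+(a,f)-\alpha}{1+\zeta}-(2+8\eta)\frac{\hat m^-(a,f)+\alpha}{1-\zeta}.$$

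Algorithm 2 is the full learner.

> **Algorithm 2: Minimax learner**
>
> Start two instances of Theorem 2.3 with parameters $(\varepsilon_0,\delta_0)$ and $\beta=1/T$. The first has horizon $T$ and experts $\mathcal F$. The second has horizon $n$ and experts $\mathcal A$. Set $G=\tilde G=0$ on $\mathcal A\times\mathcal F$ and $D=0$ on $\mathcal A\times\mathcal H$.
>
> For $t=1,\dots,T$:
>
> 1. Let $f_t$ and $a_t$ be the latest hypotheses published for each $f\in\mathcal F$ and $a\in\mathcal A$.
> 2. Set $W(a,h)=\lambda\ln\sum_fe^{\eta G(a,f)}-\eta D(a,h)$.
> 3. Draw $a$ from $(1-\theta)p_t(W)+\theta\,\mathrm{Unif}(\mathcal A)$. Draw $f$ with probability $q_a(f)\propto e^{\eta G(a,f)}$. Output $h_t=f_t$.
> 4. Receive $(x_t,y_t)$. Add $g_t$ to $G$, and add $\mathbb I[a_t(x_t)\ne h(x_t)]$ to every $D(a,h)$.
> 5. Feed $x_t$ to the first instance. Draw $\xi_t\sim\mathrm{Bernoulli}(n/(2T))$. If $\xi_t=1$ and the second instance has received fewer than $n$ points, feed $x_t$ to it as well.
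> 6. If $B$ divides $t$ or $t=T$, run Sanitize on the block that just ended, add its output to $\tilde G$, and set $G\gets\tilde G$.

The table $D$ is never sanitized. It enters the state with weight $\eta$, so one example changes later anchor probabilities through it by only $\eta^2$. This is small enough to compose over all $T$ rounds.

The formal guarantee follows. Its proof is in Appendix B.

**Theorem 3.1.** *Suppose $T$ is large enough in terms of $d$, and $s\le T^{1/30}$. Then Algorithm 2 is $(\varepsilon,\delta)$-differentially private, and its expected regret against any adaptive adversary is at most*
$$\tfrac12\mathrm{Rad}_T(\mathcal H)+\tilde O_d\big(T^{1/2-1/(120C_0d)}/\varepsilon^3\big).$$

Under the hypotheses of Theorem 1.1, the quantities $s$, $\varepsilon^{-3}$ and the hidden logarithmic factors are all $O_d(T^{O(c/d)})$. A small enough absolute constant $c$ therefore gives Theorem 1.1 for large $T$. For the remaining values of $T$, a constant learner suffices.

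## 4 Where Privacy Stops Being Free

We now turn to Theorem 1.2. The adversary sees the whole of $h_t$, so in every round it can evaluate the learner at all points. We use this to force the average of the published hypotheses toward a secret mixture of concepts. The average then reveals more about the data than privacy allows.

The argument combines the game-theoretic view of synthetic data (Bousquet et al., 2020) with a reconstruction argument like those behind discrepancy lower bounds (Muthukrishnan and Nikolov, 2012).

**Definition 4.1.** The class $\mathcal H$ *contains an $(m,\gamma)$-cube* if there are points $x^1,\dots,x^m$ such that, for every $b\in\{\pm1\}^m$, some convex combination of concepts takes the value $\gamma b_j$ at each $x^j$.

**Lemma 4.2.** *Suppose $\mathcal H$ contains an $(m,\gamma)$-cube with $m\ge2(\varepsilon+\delta)T$. Then every $(\varepsilon,\delta)$-differentially private learner has expected regret at least $\gamma T/8-\sqrt T$ against some adaptive adversary.*

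Large cubes come from finite geometry. Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_q^k$ for $q=2,4,8,\dots$. Let $\mathcal H_k$ consist of the functions $\pm c_L$, where $c_L=2\cdot\mathbf 1_L-1$ and $L$ is either empty or an affine hyperplane in one of these spaces.

**Lemma 4.3.** *The class $\mathcal H_k$ has Littlestone dimension at most $2k+1$. For every $q=2,4,8,\dots$, it contains a $\big(q^k,(2q^{k+1})^{-1/2}\big)$-cube.*

Appendix C proves both lemmas and derives Theorem 1.2 by taking $q^k\approx\varepsilon T$.

## 5 Discussion and Future Work

For every Littlestone class, privacy leaves the leading term of the minimax regret unchanged, even against an adaptive adversary. In the worst case this persists down to $\varepsilon=T^{-\Theta(1/d)}$ and no further. Several questions remain.

**The exact threshold.** Our bounds determine its exponent only up to an absolute constant factor. Lemma 4.2 suggests that the threshold of a particular class may be related to the cubes it contains.

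**The second-order term.** We do not know whether $T^{1/2-c/d}$ is the right additive cost at constant $\varepsilon$. Theorem 1.2 does not address this regime.

**Properness and dependence on $d$.** Our learner is improper and not computationally efficient. Its lower-order term also inherits a doubly exponential dependence on $d$ from Theorem 2.3.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
- N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.
- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC 2021.
- N. Alon, M. Bun, R. Livni, M. Malliaris, S. Moran. Private and online learnability are equivalent. JACM, 2022.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: Separations and faster rates. COLT 2023.
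- H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. NeurIPS 2024.
- H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
- P. Assouad. Densité et dimension. Annales de l'Institut Fourier, 1983.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- O. Bousquet, R. Livni, S. Moran. Synthetic data generators: Sequential and private. NeurIPS 2020.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
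- N. Golowich, R. Livni. Littlestone classes are privately online learnable. NeurIPS 2021.
- M. Henzinger, R. Safavi, S. Vadhan. Concurrent composition for differentially private continual mechanisms. Preprint, 2025.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML 2014.
- B. Li, W. Wang, P. Ye. Private online learning against an adaptive adversary: Realizable and agnostic settings. arXiv, October 2025.
- B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
- X. Lyu. Composition theorems for interactive differential privacy. NeurIPS 2022.
- X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.
- I. Mironov. Rényi differential privacy. CSF 2017.
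- S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS 2012.
- A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.
- S. Vadhan, W. Zhang. Concurrent composition theorems for differential privacy. STOC 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Additional Preliminaries

### A.1 Composition via Hellinger Distance

Write $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is a metric, and its square is jointly convex. The next lemma is a form of the standard moment argument (Mironov, 2017), with $s$ as in Section 3.

**Lemma A.1.** *Let $P$ and $Q$ be laws of a finite sequence of messages. Suppose that, given any common prefix, the laws of the $j$-th message satisfy $|dP_j/dQ_j-1|\le1/s$ and $\mathrm{Hel}(P_j,Q_j)^2\le c_j$, for constants with $6s^2\sum_jc_j\le1$. Then $P(O)\le e^{\varepsilon_0}Q(O)+\delta_0$ for every event $O$.*

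*Proof.* Write $dP_j/dQ_j=1+u$. Under $Q_j$ we have $\mathbb Eu=0$ and
$$\mathbb Eu^2=\mathbb E\big[(\sqrt{1+u}-1)^2(\sqrt{1+u}+1)^2\big]\le6c_j.$$
Since $|su|\le1$, it follows that $\mathbb E(1+u)^s\le\mathbb E[1+su+s^2u^2]\le e^{6s^2c_j}$.

Hence $\Lambda=dP/dQ$ satisfies $\mathbb E_P\Lambda^{s-1}=\mathbb E_Q\Lambda^s\le e$. Markov's inequality gives $P(\Lambda>e^{\varepsilon_0})\le e^{1-(s-1)\varepsilon_0}=\delta_0$, which implies the claim. ∎

### A.2 Smoothing

Call a real function $\Phi$ of states *regular* if it is convex, monotone, and satisfies $\Phi(W+r)=\Phi(W)+r$ for constants $r$. A regular function is 1-Lipschitz in the supremum norm.

**Lemma A.2.** *Let $\Phi$ be regular, and define $\Phi^\circ$ and $\Psi$ from it as in (2). Then $\Psi$ is regular, and the gradient $p(W)$ of $z\mapsto\Psi(W+z)$ at $0$ exists and is a probability vector. For all states $W,W'$, all $z\in\mathbb R^{\mathcal A}$ and all $v\in[-1,1]^{\mathcal A}$:*

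- *(a) $\Phi\le\Psi\le\Phi+\lambda(1+2\ln K)$.*
- *(b) $\mathrm{Hel}(p(W+z),p(W))\le\sqrt2\,\eta\|z\|_\infty$, and $p(W+z)\le e^{\eta\|z\|_1}p(W)$ coordinatewise.*
- *(c) $\|p(W)-p(W')\|_\infty\le\eta\|W-W'\|_\infty$.*
- *(d) $\big|\frac12(\Psi(W+v)-\Psi(W-v))-\langle p(W),v\rangle\big|\le K^2\eta^2$.*

*Proof.* The bound $\Phi(W-z)\ge\Phi(W)-\max_az_a$ gives $\Phi^\circ\ge\Phi$, and taking $z=0$ gives $\Phi^\circ\le\Phi+\lambda\ln K$. Both operations in (2) preserve regularity. Jensen's inequality gives $\Psi\ge\Phi^\circ$. Since $\Pr[Z_a>r]\le e^{-r}$, we have $\mathbb E\max_aZ_a\le1+\ln K$. This proves (a).

*The first smoothing.* Fix $W$, and put $\phi(z)=\Phi(W+z)$ and $\phi^\circ(z)=\Phi^\circ(W+z)$. These are finite convex functions on $\mathbb R^{\mathcal A}$. Conjugates add under infimal convolution, so the subgradients of $\phi^\circ$ at $z$ are the maximizers over the simplex of
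$$O_z(p)=\langle p,z\rangle-\phi^*(p)+\lambda\,\mathrm{Ent}(p),$$
where $\mathrm{Ent}$ is Shannon entropy. The maximizer $p^\circ(z)$ is unique by strict concavity. Thus $\phi^\circ$ is differentiable with gradient $p^\circ$.

Let $p=p^\circ(z)$, $p'=p^\circ(z')$ and $\tau=\sum_a(p_a-p_a')^2/(p_a+p_a')$. The inequality $(1+r)\ln(1+r)+(1-r)\ln(1-r)\ge r^2$ gives
$$\mathrm{Ent}\Big(\frac{p+p'}2\Big)\ge\frac{\mathrm{Ent}(p)+\mathrm{Ent}(p')}2+\frac\tau4 .$$
Comparing $p$ with the midpoint yields $O_z(p)-O_z(p')\ge\lambda\tau/2$. Adding the symmetric inequality and applying Cauchy–Schwarz,
$$\lambda\tau\le\langle p-p',z-z'\rangle\le\sqrt{2\tau}\,\|z-z'\|_\infty .$$
Therefore $\mathrm{Hel}(p,p')^2\le\tau\le2\eta^2\|z-z'\|_\infty^2$.

*The second smoothing.* Let $\mu$ be the density of $\lambda Z$. It is a product density with $|\partial_a\ln\mu|\le\eta$ and $|\partial_a^2\ln\mu|\le\eta^2/2$. Its exponential tails and the Lipschitz property justify differentiating under the integral, which gives
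$$p(W+z)=\mathbb E\,p^\circ(z+\lambda Z)=\int p^\circ(w)\,\mu(w-z)\,dw,$$
$$p(W)_a=-\int\Phi^\circ(W+w)\,\partial_a\mu(w)\,dw .$$
The first formula gives (b), by joint convexity and the bound $\mu(w-z)\le e^{\eta\|z\|_1}\mu(w)$. The second gives (c), because $\Phi^\circ$ is 1-Lipschitz.

For (d), let $\psi(r)=\Psi(W+rv)$. Then $\psi'(r)=\int\langle p^\circ(w),v\rangle\mu(w-rv)\,dw$ and $|\langle p^\circ(w),v\rangle|\le1$. Hence $|\psi'''|\le\int|\partial_v^2\mu|\le(K^2+K/2)\eta^2$. By Taylor's theorem, the left side of (d) is at most $\frac16\sup|\psi'''|$. ∎

## B Proof of Theorem 3.1

Let $J=\lceil T/B\rceil$ be the number of blocks. Under the hypotheses of the theorem, $B\ge1$ and
$$K\le T^{1/20},\qquad T^{-1/2}\le\eta\le T^{-0.49},\qquad \eta\le\zeta\le1/K,\qquad J=O(s^2n^{1/3}).\tag{3}$$
We may also assume $\zeta\le1/20$. We first establish the properties of the three components.

**Lemma B.1.** *With probability at least $1-4/T$, for every $h\in\mathcal H$ there are $f\in\mathcal F$ and $a\in\mathcal A$ with*
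$$\sum_t\mathbb I[f_t(x_t)\ne h(x_t)]\le\Gamma_{\mathcal F},\qquad \sum_t\mathbb I[a_t(x_t)\ne h(x_t)]\le\Gamma_{\mathcal A},$$
*where $\Gamma_{\mathcal F}=\tilde O_d(T^{1/3}/\varepsilon^{2/3})$ and $\Gamma_{\mathcal A}=\tilde O_d(T/(n\varepsilon)^{2/3})$.*

*Proof.* For each instance of Theorem 2.3, the rest of the interaction acts as an adaptive adversary. This gives the first bound with probability $1-1/T$.

By a Chernoff bound, $\sum_t\xi_t<n$ except with probability $e^{-n/6}\le1/T$. Pad the input of the second instance to length $n$ after the game ends. Except with a further probability $1/T$, every $h$ then has an anchor $a$ with
$$\sum_t\xi_t\,\mathbb I[a_t(x_t)\ne h(x_t)]=\tilde O_d(n^{1/3}/\varepsilon^{2/3}).$$

We transfer this to the whole stream by an adversarial sampling argument (cf. Alon et al., 2021). Let $r=n/(2T)$. Fix $a\in\mathcal A$ and a rule $u\in\mathcal U$ from Lemma 2.1, and let $b_t=\mathbb I[a_t(x_t)\ne u_t(x_1,\dots,x_t)]$. This bit is determined before $\xi_t$ is drawn, so conditionally $\mathbb E\,e^{-\xi_tb_t}\le e^{-rb_t/2}$.

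Hence $\mathbb E\exp\big(\sum_t(r/2-\xi_t)b_t\big)\le1$. By Markov's inequality and a union bound, with probability $1-1/T$ all pairs $(a,u)$ satisfy
$$\frac r2\sum_tb_t\le\sum_t\xi_tb_t+\ln\big(TK(T+1)^d\big).$$
Choosing the rule that agrees with $h$ gives the second bound. ∎

**Lemma B.2.** *Fix the hypotheses $a_t,f_t$ for $t\in I$. Then Sanitize is $(\varepsilon_0,\delta_0)$-differentially private in the examples of $I$. With probability $1-1/T^2$, all pairs $(a,f)$ satisfy*
$$0\le\sum_{t\in I}g_t(a,f)-\tilde g(a,f)\le12\zeta\sum_{t\in I}\mathbb I[f_t(x_t)\ne a_t(x_t)]+\tilde O_d\Big(\frac1{\zeta\varepsilon}\Big).$$

*Proof.* To apply Theorem 2.4, represent an example by $t$, $y_t$, and the values of all the $a_t$ and $f_t$ at $x_t$. For each $t$, these hypotheses are built from $O_d(N+K)$ concepts. The dual VC dimension of $\mathcal H$ is less than $2^{d+1}$ (Assouad, 1983). By Sauer's lemma, the possible records form a domain with $\log|\mathcal Z|=O_d(\log T)$.

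This domain and the $2KN$ queries depend only on the fixed hypotheses. Thus $\alpha=\tilde O_d(1/(\zeta\varepsilon))$, and the same bound holds for $\alpha'$ because $K\le1/\zeta$. The vector of sums in step 1 has $\ell_1$-sensitivity $2K$, so privacy follows by composition.

For accuracy, observe that
$$\sum_{t\in I}g_t(a,f)=\sum_{t\in I}y_ta_t(x_t)+(2-8\eta)m^+(a,f)-(2+8\eta)m^-(a,f).$$
With probability $1-1/T^2$, Theorem 2.4 succeeds and all Laplace variables are at most $\alpha'$ in absolute value. Then $\hat S(a)$ underestimates the first term by at most $2\alpha'$. Every count satisfies
$$\frac{\hat m-\alpha}{1+\zeta}\le m\le\frac{\hat m+\alpha}{1-\zeta},$$
and both bounds are within $4\zeta m+4\alpha$ of $m$. The claim follows because $0\le2\pm8\eta\le3$ and $m^++m^-$ counts the disagreements between $f$ and $a$. ∎

**Lemma B.3.** *We have $\Psi_0(0)\le\mathrm{Rad}_T(\mathcal H)+O(d\lambda\log T)$. Moreover, for all $t,W,x,v$ and $y\in\{\pm1\}$,*
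$$\Psi_t(W+yv-\eta\rho_{x,v})\le\Psi_{t-1}(W)+y\langle p_t(W),v\rangle+2K^2\eta^2.\tag{4}$$

*Proof.* Each $\Phi_t$ is regular by backward induction, so Lemma A.2 applies. Unrolling (1) gives
$$\Phi_0(0)=\sup_{\text{trees }(x_t,v_t)}\mathbb E\max_{a,h}\sum_t\Big(\sigma_tv_t(a)-\frac\eta2|v_t(a)-h(x_t)|\Big).$$
Fix a tree. Add and subtract $\sigma_th(x_t)$, and use Lemma 2.1. The expectation is at most
$$\mathrm{Rad}_T(\mathcal H)+\mathbb E\max_{a\in\mathcal A,\,u\in\mathcal U}\sum_t\Big(\sigma_tb_t-\frac\eta2|b_t|\Big),\qquad b_t=v_t(a)-u_t(x_1,\dots,x_t).$$
Each $b_t$ is determined before $\sigma_t$, and $|b_t|\le2$. So, conditionally,
$$\mathbb E\exp\Big(\frac\eta2\Big(\sigma_tb_t-\frac\eta2|b_t|\Big)\Big)\le\exp\Big(\frac{\eta^2b_t^2}8-\frac{\eta^2|b_t|}4\Big)\le1 .$$
The expected maximum is therefore at most $2\lambda\ln(K(T+1)^d)$. Lemma A.2(a) gives the first claim.

For (4), let $W'=W-\eta\rho_{x,v}$. By (1), $\mathbb E_\sigma\Phi_t(W'+\sigma v)\le\Phi_{t-1}(W)$ for every $W$. This inequality passes to $\Phi^\circ$, by using the same $z$ for both signs, and then to $\Psi$, by averaging. Now write
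$$\Psi_t(W'+yv)=\mathbb E_\sigma\Psi_t(W'+\sigma v)+\frac y2\big(\Psi_t(W'+v)-\Psi_t(W'-v)\big).$$
The first term is at most $\Psi_{t-1}(W)$. By Lemma A.2(d), the second is at most $y\langle p_t(W'),v\rangle+K^2\eta^2$. Since $\|W-W'\|_\infty\le\eta$, Lemma A.2(c) lets us replace $p_t(W')$ by $p_t(W)$ at a cost of $K\eta^2$. ∎

Next we analyze privacy.

**Lemma B.4.** *Algorithm 2 is $(\varepsilon,\delta)$-differentially private.*

*Proof.* The algorithm interleaves three mechanisms. Two are the instances of Theorem 2.3, each of which is $(\varepsilon_0,\delta_0)$-private for every fixed value of the coins $\xi_t$. The third takes the hypotheses $a_t,f_t$ as public inputs and releases the drawn pairs $(a,f)$.

It suffices to show that the third is $(3\varepsilon_0,3\delta_0)$-private when the adversary also chooses its public inputs. We prove this with the outputs of Sanitize added to the view.

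Fix a deterministic adversary. The transcript up to the challenge has the same law in both worlds, so condition on it. Given any common continuation, the two worlds have the same inputs except for the challenge example. Divide the remaining transcript into three parts:

1. the remaining draws in the challenge block;
2. the output of Sanitize on that block;
3. everything afterwards.

We show that each part is $(\varepsilon_0,\delta_0)$-private given the earlier ones. For part 2, this is Lemma B.2.

*Part 1.* Use primes for the second world. We have $\|G-G'\|_\infty\le3$ and $\|D-D'\|_\infty\le1$. Hence $W'=W+z+w$, where $z\in\mathbb R^{\mathcal A}$, $\|z\|_\infty\le3$ and $\|w\|_\infty\le\eta$. We pass between the two laws of $(a,f)$ in three steps.

- Replace $W$ by $W+z$. By Lemma A.2(b), probabilities change by a factor within $e^{\pm3K\eta}$, and the Hellinger distance is at most $5\eta$. Mixing with the uniform distribution preserves both bounds.
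- Replace $W+z$ by $W'$. Each anchor probability is at least $\theta/K$, and by Lemma A.2(c) it changes by at most $\eta^2$. By (3), the relative change is at most $K\eta^2/\theta\le T^{-0.26}$. The squared Hellinger distance is at most $K^2\eta^4/\theta\le T^{-1.1}\le\eta^2$.
- Replace each $q_a$ by $q_a'$. Probabilities change by a factor within $e^{\pm6\eta}$, so the Hellinger distance is at most $e^{3\eta}-1\le4\eta$.

For large $T$, the overall likelihood ratio is within $T^{-1/4}\le1/s$ of one, and the Hellinger distance is at most $10\eta$. There are at most $B$ draws and $600s^2\eta^2B\le1$, so Lemma A.1 applies.

*Part 3.* Now $G=G'$, because $\tilde G$ is determined by the transcript and the later examples agree. Only the second of the three steps is needed, so each draw has squared Hellinger distance at most $T^{-1.1}$. Later outputs of Sanitize have the same conditional law in both worlds. Since $6s^2T^{-0.1}\le1$ for large $T$, Lemma A.1 applies again. ∎

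Finally we bound the regret. Since $\lambda=O(T^{1/2-1/(120C_0d)})$, Lemmas B.4 and B.5 together give Theorem 3.1.

**Lemma B.5.** *Against any adaptive adversary, the expected regret of Algorithm 2 is at most $\frac12\mathrm{Rad}_T(\mathcal H)+\tilde O_d(\lambda/\varepsilon^3)$.*

*Proof.* Let $W_t$ be the state formed from $G$ and $D$ at the end of round $t$, so that $W_0=\lambda\ln N$. With $q_a$ as in round $t$, define
$$v_t(a)=\sum_fq_a(f)f_t(x_t),\qquad Y=\sum_ty_t\langle p_t(W_{t-1}),v_t\rangle .$$
Given the past, the draw in round $t$ is independent of $(x_t,y_t)$. Therefore
$$\mathbb E\sum_ty_th_t(x_t)\ge\mathbb EY-2\theta T.\tag{5}$$
Let $E$ be the event that Lemma B.1 holds and Lemma B.2 holds for every block. Then $\Pr[E]\ge1-5/T$. We bound $Y$ pathwise on $E$.

*One round.* Fix $t$ and $a$. Let $\pi$ be the $q_a$-probability that $f_t(x_t)\ne a_t(x_t)$. Then $v_t(a)=(1-2\pi)a_t(x_t)$ and $\pi=|v_t(a)-a_t(x_t)|/2$.

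Put $r=-2\eta y_ta_t(x_t)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, together with $\eta\le1/20$, gives $e^{r-8\eta^2}\le1+r-\eta^2$. Step 4 therefore changes $\lambda\ln\sum_fe^{\eta G(a,f)}$ by
$$y_ta_t(x_t)+\lambda\ln\big(1-\pi+\pi e^{r-8\eta^2}\big)\le y_ta_t(x_t)+\lambda\pi(r-\eta^2)=y_tv_t(a)-\eta\pi .$$
It also increases $D(a,h)$ by $|a_t(x_t)-h(x_t)|/2$. On $E$, step 6 can only decrease $G$. By the triangle inequality,
$$W_t\le W_{t-1}+y_tv_t-\eta\rho_{x_t,v_t}.$$
Using monotonicity of $\Psi_t$ and Lemma B.3, and summing over $t$, we obtain
$$\Psi_T(W_T)\le\mathrm{Rad}_T(\mathcal H)+O(d\lambda\log T)+Y+2K^2\eta^2T.\tag{6}$$

*The final state.* Let $h$ be the best concept in hindsight, and take $f$ and $a$ from Lemma B.1. They disagree on at most $\Gamma=\Gamma_{\mathcal F}+\Gamma_{\mathcal A}$ rounds. By Lemmas A.2(a) and B.2, the final table $G$ satisfies
$$\Psi_T(W_T)\ge G(a,f)-\eta\Gamma_{\mathcal A}\ge\sum_ty_th(x_t)-2\Gamma_{\mathcal F}-(9\eta+12\zeta)\Gamma-\tilde O_d\Big(\frac J{\zeta\varepsilon}\Big).\tag{7}$$

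*The error terms.* By (3),
$$\eta\Gamma\le\zeta\Gamma=\tilde O_d\Big(\frac{\lambda}{\varepsilon^{2/3}}\Big),\qquad \frac J{\zeta\varepsilon}=O\Big(\frac{s^2\lambda}\varepsilon\Big)=\tilde O_d\Big(\frac\lambda{\varepsilon^3}\Big).$$
Also $\Gamma_{\mathcal F}=\tilde O_d(\lambda/\varepsilon^{2/3})$, while $K^2\eta^2T\le T^{0.12}$ and $\theta T=T^{1/3}$ are both at most $\lambda$. So on $E$, (6) and (7) give
$$\max_{h\in\mathcal H}\sum_ty_th(x_t)-Y\le\mathrm{Rad}_T(\mathcal H)+\tilde O_d(\lambda/\varepsilon^3).$$
Outside $E$, the left side is at most $2T$. Taking expectations, applying (5) and dividing by two completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

The adversary draws $b\in\{\pm1\}^m$ uniformly. For each $j$, it runs projected gradient ascent on $[-1,1]$:
$$u_1^j=0,\qquad u_{t+1}^j=\mathrm{clip}_{[-1,1]}\Big(u_t^j+\frac{\gamma b_j-h_t(x^j)}{2\sqrt T}\Big).$$
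In round $t$, it draws $j_t$ uniformly from $[m]$ and $\omega_t$ uniformly from $[-1,1]$. It presents $x^{j_t}$ with label $y_t=\mathrm{sign}(u_t^{j_t}-\omega_t)$, which has conditional mean $u_t^{j_t}$.

Let $\bar h_j=\frac1T\sum_th_t(x^j)$. The gradients are bounded by 2, so the standard analysis (Zinkevich, 2003) gives, on every path,
$$\sum_tu_t^j\big(\gamma b_j-h_t(x^j)\big)\ge T|\gamma b_j-\bar h_j|-2\sqrt T .$$
The best concept does at least as well as the mixture associated with $b$, and $(j_t,\omega_t)$ is independent of $b$ and $h_1,\dots,h_t$. Hence
$$2\,\mathbb E[\text{regret}]\ge\mathbb E\sum_ty_t\big(\gamma b_{j_t}-h_t(x^{j_t})\big)\ge\frac Tm\sum_j\mathbb E|\gamma b_j-\bar h_j|-2\sqrt T.\tag{8}$$

Fix $j$, and condition on all the $j_t$, all the $\omega_t$, and all coordinates of $b$ other than $b_j$. The example in round $t$ is then a fixed function of $h_1,\dots,h_{t-1}$ and $b_{j_t}$. The strategies for $b_j=1$ and $b_j=-1$ thus differ only in the $k_j$ rounds with $j_t=j$.

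Switch from one strategy to the other one round at a time. Consecutive hybrids are the two worlds of a game in Definition 2.2, because the adversary can compute both candidate examples from the published hypotheses. Their output laws are therefore within total variation distance $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. Since $\mathbb Ek_j=T/m$,
$$\Pr[b_j\bar h_j>0]\le\frac12+\frac{(\varepsilon+\delta)T}{2m}\le\frac34 .$$
It follows that $\mathbb E|\gamma b_j-\bar h_j|\ge\gamma/4$. Substituting into (8) proves the lemma. ∎

### C.2 Proof of Lemma 4.3

To learn a target $c_L$, predict $+1$ exactly on the affine span of the positive examples seen so far. Every mistake enlarges this span, which starts empty and has dimension at most $k-1$. So there are at most $k$ mistakes.

For a general target in $\mathcal H_k$, run this learner until it makes $k+1$ mistakes, predicting arbitrarily if its input becomes inconsistent. Then restart with all signs reversed. This makes at most $2k+1$ mistakes, which bounds the Littlestone dimension.

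Let $M$ be the incidence matrix whose rows are the hyperplanes of $\mathbb F_q^k$ and whose columns are its points. It has $q(q^k-1)/(q-1)\le2q^k$ rows. Each point lies on $(q^k-1)/(q-1)$ hyperplanes, and each pair of distinct points lies on $(q^{k-1}-1)/(q-1)$. Hence $M^\top M\succeq q^{k-1}I$.

For a sign vector $b$, let $w=M(M^\top M)^{-1}b$. Then $b=\sum_Lw_L\mathbf 1_L$ on $\mathbb F_q^k$, and
$$\|w\|_2^2=b^\top(M^\top M)^{-1}b\le q,\qquad\text{so}\qquad\|w\|_1\le\sqrt{2q^{k+1}} .$$
The convex hull of $\mathcal H_k$ contains $0$ and every $\pm\mathbf 1_L=\pm(c_L-c_\emptyset)/2$. It therefore contains a function equal to $b/\sqrt{2q^{k+1}}$ on $\mathbb F_q^k$. ∎

### C.3 Proof of Theorem 1.2

Let $q$ be the least power of two with $q^k\ge4\varepsilon T$. Since $\varepsilon T\ge1$, we have $2\le q\le2(4\varepsilon T)^{1/k}$. Since $\delta\le\varepsilon$, Lemmas 4.2 and 4.3 give the lower bound $\gamma T/8-\sqrt T$ for $\mathcal H_k$, where
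$$\gamma T=\frac T{\sqrt{2q^{k+1}}}=\Omega_k\Big(\sqrt T\cdot\big(\varepsilon^{k+1}T\big)^{-1/(2k)}\Big).$$
If $\gamma T\ge16\sqrt T$, this lower bound is at least $\gamma T/16$. Otherwise the non-private bound $R_T(\mathcal H_k)=\Omega(\sqrt T)$ is already $\Omega(\gamma T)$. ∎
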